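# Avalanches Carry the Search Degrees of Freedom of ℓ₀ Regularization with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\ell_0$ regularization, the generalized degrees of freedom (GDF) exceed the fraction of non-zero components because the fit is discontinuous. We determine which discontinuities are responsible. We assume i.i.d. Gaussian predictors whose number is proportional to the sample size $M$, Gaussian noise, bounded true coefficients and a regularization parameter of order one. For $M^{-1/4}\le\varepsilon\le1/2$, jumps of squared length at most $\varepsilon M$ contribute $O(\sqrt\varepsilon\log^{3/2}(1/\varepsilon))$ to the GDF per sample. Hence jumps that change $o(M)$ predictors contribute nothing in the limit. If the data are centred and a positive fraction of the true coefficients vanish, the excess GDF stays positive and the exponent $1/2$ cannot be increased. Under the same conditions, the probability that a fixed non-zero change in one response alters only $o(M)$ selected predictors tends to zero.

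*Keywords:* statistical inference, degrees of freedom, best subset selection, avalanches

## 1. Introduction

Model selection criteria of Mallows' type estimate the prediction error by adding a multiple of the GDF to the training error [2, 3]. For $\ell_1$ regularization, the GDF is obtained by counting non-zero components [4]. For $\ell_0$ regularization, or best subset selection, this count is too small. The fit jumps whenever the selected model changes, and the jumps produce an additional term called the search degrees of freedom [5].

Sakata [1] evaluated this term for Gaussian predictors by the replica method. In the replica symmetric (RS) solution, it comes from one component crossing the threshold of an effective single-body problem. The same paper found that this solution is always unstable for $\ell_0$ regularization. This leaves open what produces the search degrees of freedom of the actual minimizer.

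In this paper, we answer the question for i.i.d. Gaussian predictors in the proportional limit. The additional term comes entirely from *avalanches*, in which a positive fraction of the predictors enter or leave the model at once. For centred data with a sparse true signal, we also identify the exponent that governs the contribution of small avalanches. The proofs concern the exact global minimizer and do not use replicas.

Section 2 reviews earlier work. Section 3 gives the setting and states the theorems. Section 4 proves the upper bound on small jumps. Section 5 applies it to the influence of one observation and deduces that the exponent is optimal. Section 6 draws a consequence for the numerical calculation of the GDF, and Section 7 concludes.

## 2. Overview of GDF for discontinuous estimators

### 2.1. Search degrees of freedom

Tibshirani [5] computed the search degrees of freedom for orthogonal predictors, where each jump changes one predictor. Hansen and Sokol [6] and Mikkelsen and Hansen [7] extended Stein's lemma to discontinuous estimators. The latter expressed the additional term as an integral over the boundaries between models. They also proposed an approximation that is exact for orthogonal predictors, while noting that several predictors can change at one boundary in general. Tibshirani and Rosset [8] bounded the total by a multiple of the number of predictors. These results do not say how the total is divided among the boundaries.

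### 2.2. Replica symmetry breaking and avalanches

Breiman [9] argued, by heuristics and simulation, that subset selection is unstable under small changes in the data. A quantitative analogue appears in the Sherrington–Kirkpatrick (SK) model. Using replicas, Le Doussal, Müller and Wiese [10] found that its zero-temperature susceptibility is carried by avalanches. By their equations (59) and (60), avalanches that flip at most a fraction $\varepsilon$ of the spins have a share of order $\sqrt\varepsilon$. The replica symmetry breaking behind this prediction has been studied rigorously through the Parisi formula [11, 12].

### 2.3. Contributions of this paper

The prediction of [10] suggested the form of our result. Our Lemma 4 is a rigorous adaptation of the pseudogap argument of Efros and Shklovskii [13] and Palmer and Pond [14].

A pseudogap concerns single predictors at typical data, whereas the GDF involves jumps of every size on a set of measure zero. We connect the two by transferring properties of typical data to the boundaries, and by showing that any small jump consists largely of predictors that are individually close to threshold. To prove that the exponent is optimal, we combine this with the Gaussian correlation inequality.

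## 3. Problem setting and formulation

Let $A\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries and columns $a_j$. The data are
$$y=\mu+w,\qquad \mu=m_y\mathbf 1+Ax^0,\qquad w\sim\mathcal N(0,I_M),$$
with $w$ independent of $A$. The setting of [1] is $x^0=0$, and other noise variances follow by rescaling. The estimate $\hat x$ minimizes $\frac12|y-Ax|^2+\eta\|x\|_0$.

The parameters may depend on $M$. For a fixed $B\ge1$, we always assume

**(A1)** $N/M$ and $\eta$ lie in $[1/B,B]$, $|m_y|\le B$, and $\max_j|x^0_j|\le B$.

For the lower bounds, we also assume

**(A2)** $m_y=0$, and at least $N/B$ components of $x^0$ are zero.

Positive constants $c,C$ depend only on $B$ and on any parameters shown as subscripts, and $M$ is sufficiently large. An event holds with *overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-K})$ for every $K$.

For $S\subset\{1,\dots,N\}$, let $P_S$ project onto the span of the columns $A_S$, and put
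$$u_S=(1-P_S)y,\qquad H_S(y)=\tfrac12|u_S|^2+\eta|S|,\qquad V=\min_SH_S,\qquad \kappa_S=1-|S|/M.$$
Let $\hat S$ be the minimizing set, and write $\hat u=u_{\hat S}$, $\hat y=y-\hat u$ and $\hat\kappa=\kappa_{\hat S}$. As in [1], we normalize by the sample size:
$$\mathrm{df}=\frac1M\,\mathbb E[w\cdot\hat y],\qquad\delta=\frac1M\,\mathbb E|\hat S|.$$

Sets of size greater than $M$ are never optimal. Sets of size $M$ almost surely share the same $H_S$, so we keep only one of them when defining $\hat S$. The remaining $H_S$ are distinct polynomials, and the cells $\{y:\hat S=S\}$ are semialgebraic. Outside a set of codimension two, their boundaries consist of smooth *faces* $F_{SS'}$, each separating two cells. The jump of the fit across such a face is
$$J=P_{S'}y-P_Sy=u_S-u_{S'}=\nabla(H_S-H_{S'}).$$
It is non-zero almost everywhere on the face. Indeed, $J$ can vanish on a hypersurface only if $P_S-P_{S'}$ has rank one, and then $H_S-H_{S'}=\pm\eta$ there. Thus $n=J/|J|$ is the outer normal of the cell of $S$.

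For a function $g$ on the faces, define
$$\langle g\rangle=\mathbb E_A\sum_{\{S,S'\}}\int_{F_{SS'}}g\,\varphi(y-\mu)\,d\sigma(y),$$
where $\varphi$ is the standard Gaussian density and $\sigma$ is surface measure. The formula of [7], which we rederive in Section 4.1, is
$$\mathrm{df}=\delta+\langle|J|\rangle/M.\tag{1}$$
We study the part of the second term that is due to small jumps,
$$\nu_M(\varepsilon)=\frac1M\big\langle|J|\,\mathbf 1(|J|^2\le\varepsilon M)\big\rangle.$$

Changing few predictors gives a small jump. If $S$ is optimal at $y$, comparison with $S\cup S'$ gives $|u_S-u_{S\cup S'}|^2\le2\eta|S'\setminus S|$. Hence, if $S'$ is optimal at $y'$,
$$|u_S(y)-u_{S'}(y')|\le2\sqrt{\eta|S\triangle S'|}+|y-y'|.\tag{2}$$

**Theorem 1.** *Under (A1), for $M^{-1/4}\le\varepsilon\le1/2$,*
$$\nu_M(\varepsilon)\le C\sqrt\varepsilon\,\log^{3/2}(1/\varepsilon).$$
*In particular, by (2), the faces with $|S\triangle S'|\le m_M$ contribute $o(1)$ to $\mathrm{df}$ whenever $m_M=o(M)$.*

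**Theorem 2.** *Assume (A1) and (A2). Let $\hat S'$ be the model selected either after adding a fixed $s\ne0$ to the first response, or after deleting the first observation. For every sequence $m_M=o(M)$,*
$$\mathbb P(|\hat S\triangle\hat S'|\le m_M)\to0.$$

**Theorem 3.** *Under (A1) and (A2), along every sequence $M\to\infty$,*
$$\sum_{k\ge0}2^{k/2}\limsup_M\nu_M(2^{-k})=\infty.$$
*Consequently, the exponent $1/2$ in Theorem 1 cannot be increased. Moreover, $\liminf_M\nu_M(\varepsilon)>0$ for every $\varepsilon>0$, and so $\liminf_M(\mathrm{df}-\delta)>0$.*

## 4. Analysis

### 4.1. From typical data to the faces

**Lemma 1.** *Let each $\psi_S(A,y)\in[0,1]$ be 1-Lipschitz in $y$. Then*
$$\big\langle|J|(\psi_S+\psi_{S'})\big\rangle\le CM\,\mathbb P(\psi_{\hat S}>0)^{1/2}.$$

*Proof.* Expanding the square gives $J\cdot(1-2P_S)y=|J|^2$. The field $(1-2P_S)y$ therefore has outer normal component $|J|$ on every face of the cell of $S$. Apply the divergence theorem to $\varphi(y-\mu)\psi_S(1-2P_S)y$ on each cell and sum. With $S=\hat S$ on the right,
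$$\big\langle|J|(\psi_S+\psi_{S'})\big\rangle=\mathbb E\big[\psi_S\{M-2|S|-w\cdot(1-2P_S)y\}+\nabla\psi_S\cdot(1-2P_S)y\big].$$
The integrand is almost surely at most $(M+|w||y|+|y|)\mathbf 1(\psi_{\hat S}>0)$. The Cauchy–Schwarz inequality finishes the proof. ∎

Taking $\psi_S=1$ gives (1) and $\langle|J|\rangle\le CM$.

### 4.2. Properties of the selected model

For a fixed set $T$, let $S^T$ be the best model disjoint from $T$. It coincides with $\hat S$ when $\hat S\cap T=\emptyset$ and $|\hat S|<M$. Let $\mathbb P_T$ be the law with $x^0_T$ replaced by zero. Under $\mathbb P_T$, the columns $A_T$ are independent of $(y,A_{T^c},S^T)$.

The likelihood ratio $d\mathbb P/d\mathbb P_T$ has second moment $(1-2|x_T^0|^2/M)^{-M/2}$. Thus, for $|T|\le M/(4B^2)$ and any event $\mathcal E$,
$$\mathbb P(\mathcal E)\le e^{B^2|T|}\,\mathbb P_T(\mathcal E)^{1/2}.\tag{3}$$

Put $\rho_k=\sqrt{(k/M)\log(eM/k)}$. There are at most $\exp(CM\rho_k^2)$ sets of size at most $k$.

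Call $S$ *regular* if $\kappa_S\ge\kappa_0$, $\|A\|\le C_0$, $\max_j|a_j|\le2$, and
$$\|A_T^{\mathsf T}(1-P_S)A_T-\kappa_SI\|\le C_0\rho_k,\qquad\|(P_S-P_{S\setminus R})A_T\|\le C_0\rho_k\tag{4}$$
whenever $T\subset S^c$, $R\subset S$, $|T|,|R|\le k$ and $\sqrt M\le k\le M/(4B^2)$. This property depends on $(A,S)$ but not on $y$.

**Lemma 2.** *For suitable constants $\kappa_0,C_0>0$, w.o.p. $\hat S$ is regular and $|\hat x|^2\le CM$.*

*Proof.* We use two facts about a $d\times k$ matrix $G$ with i.i.d. $\mathcal N(0,1/M)$ entries.

- With probability at least $1-2e^{-t^2/2}$, the square roots of the eigenvalues of $G^{\mathsf T}G$ are within $(\sqrt k+t)/\sqrt M$ of $\sqrt{d/M}$ [15].
- If $d=M\ge k$ and $l=M-k+1$, the least singular value is below $t$ with probability at most $(eMt/l)^l$ [16].

The first fact bounds $\|A\|$ and $|a_j|$. Under $\mathbb P_T$, with $S=S^T$, it also applies conditionally to $(1-P_S)A_T$ and $(P_S-P_{S\setminus R})A_T$. Taking $t=C\sqrt M\rho_k$, and using (3) and a union bound, gives (4) for $\hat S$ provided $|\hat S|<M$.

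To bound $|\hat S|$, fix a small $\theta>0$. The constants $C$ in this step do not depend on $\theta$. If $N\le(1-\theta^2)M$, then $\hat\kappa\ge\theta^2$. Otherwise, let $U$ index the first $q=\lfloor(1-\theta^2)M\rfloor$ columns and write $y=A_Ux^0_U+y'$. Here $y'$ is independent of $A_U$. W.o.p. $|y'|^2\le CM$ and $|u_U|^2\le C\theta^2M$.

The least squares coefficient on $U$ is $x=x^0_U+z$, where $z$ is spherically symmetric. If $y'$ were standard Gaussian, $|z|^2$ would have the law of $M\chi_q^2/\chi^2_{M-q+1}$. By rotation invariance and scaling, $|z|^2\le CM/\theta^2$ w.o.p. Hence, w.o.p., some $D\subset U$ of size $\lceil\theta M\rceil$ has $|x_j|\le C$ for all $j\in D$.

The first fact and a union bound give $\|(1-P_{U\setminus D})A_D\|^2\le C\theta\log(1/\theta)$ for all $D$ of this size. Therefore
$$|u_{U\setminus D}|^2=|u_U|^2+|(1-P_{U\setminus D})A_Dx_D|^2\le C\theta^2\log(1/\theta)M.$$
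For small $\theta$, we obtain $\eta|\hat S|\le H_{U\setminus D}\le\eta(1-\theta/2)M$. We may take $\kappa_0=\theta^2$.

Finally, the second fact and a union bound over $2^N$ sets show that w.o.p. every $A_S$ with $\kappa_S\ge\kappa_0$ has least singular value at least $c$. This bounds $|\hat x|$. ∎

Fix $k_0=\lfloor\varepsilon_0M\rfloor$, where $\varepsilon_0\le1/(4B^2)$ is a sufficiently small constant. In particular, we require $C_0\rho_{k_0}\le\kappa_0/3$.

**Lemma 3.** *For $K\ge1$ and $0<h\le1$,*
$$\mathbb P\big(\exists S:\ H_S\le V+K,\ |\kappa_S-\hat\kappa|>h\big)\le\frac{CK}{h^2\sqrt M}.$$

*Proof.* Condition on $A$ and $y/|y|$, and put $\tau=M/|y|^2$. Each $\tau H_S$ is affine in $\tau$, with slope $\eta|S|$. Their minimum $v(\tau)$ extends to a concave function on $\mathbb R$, with slopes in $[0,\eta N]$.

W.o.p. $\tau\in[c,C]$. In that range, the event in the lemma implies
$$v'(\tau-r)-v'(\tau+r)\ge\eta hM/2,\qquad r=C'K/(hM),$$
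by comparing $v$ with $\tau H_S$ at one of the points $\tau\pm r$. The integral of the left side over $\tau$ is at most $2r\eta N$. Thus the event confines $\tau$ to a set of Lebesgue measure at most $CK/(h^2M)$.

The conditional log-density of $|y|$ has second derivative $-1-(M-1)/|y|^2$, which is bounded in the relevant range. That density is therefore at most $C$ there, and the density of $\tau$ is at most $C\sqrt M$. ∎

### 4.3. Predictors close to the threshold

Call $j$ *$h$-soft* if $j\notin\hat S$ and $(a_j\cdot\hat u)^2\ge2\eta\hat\kappa-h$.

**Lemma 4.** *For $M^{-1/8}\le h\le1/2$, w.o.p. at most $CMh^2\log(1/h)$ predictors are $h$-soft.*

*Proof.* We may assume that $h$ is below a small constant. Set
$$k=\lceil C_2Mh^2\log(1/h)\rceil\le k_0,\qquad Q=\lceil C_1\log(eM/k)\rceil,\qquad\ell=\lfloor k/(2Q)\rfloor,$$
where $C_1$ and then $C_2$ will be chosen large.

Suppose that $S=\hat S$ is regular and that $T$ consists of $k$ soft predictors. Put $b_j=\pm(1-P_S)a_j$, with signs chosen so that $b_j\cdot\hat u\ge0$. For $K\subset T$, let $v_K=\sum_{j\in K}b_j$. Adding $K$ reduces $|\hat u|^2$ by at least $(v_K\cdot\hat u)^2/|v_K|^2$. This cannot exceed $2\eta|K|$, so
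$$|v_K|^2\ge|K|\big(\kappa_S-h/(2\eta)\big).\tag{5}$$

We construct a set that violates (5). Start $K$ with one element of $T$, and repeatedly add an unused $j\in T$ for which
$$b_j\cdot v_K<-|v_K|/(5\sqrt M).$$
Stop when $|K|=\ell$. If no such $j$ is available before then, discard $K$ and restart with the unused elements.

Suppose that $Q$ attempts fail, ending in disjoint sets $K_1,\dots,K_Q$. Put $e_l=v_{K_l}/|v_{K_l}|$. By (4), their Gram matrix has norm at most 2. At least $k/2$ indices remain unused, and each satisfies $\sqrt M\,b_j\cdot e_l\ge-1/5$ for all $l$.

Fix $T$, the signs and the sets $K_l$. Under $\mathbb P_T$, with $S=S^T$, condition on everything except the unused columns. For a standard Gaussian $g$, the function $\sum_l(g\cdot e_l)_-$ is $\sqrt{2Q}$-Lipschitz and has mean $Q/\sqrt{2\pi}$. By Gaussian concentration, it is at most $Q/5$ with probability at most $e^{-cQ}$. Hence the failure has probability at most $e^{-cQk/2}$.

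There are at most $\binom Nk2^k(Q+1)^k$ choices. For large $C_1$, (3) shows that w.o.p. no such failure occurs, so some attempt reaches size $\ell$.

By (4), $|b_j|^2\le\kappa_S+CM^{-1/4}\sqrt{\log M}$, and $|v_K|^2\ge\kappa_0|K|/2$ at every step. Summing the increments of $|v_K|^2$ in the successful attempt gives
$$|v_K|^2\le\ell\Big(\kappa_S+CM^{-1/4}\sqrt{\log M}-c\sqrt{\ell/M}\Big).$$
For large $C_2$, this contradicts (5). ∎

### 4.4. Structure of a jump

Suppose that $S\ne S'$ are both optimal at $y$, with least squares coefficients $x,x'$. Write $D_+=S'\setminus S$, $D_-=S\setminus S'$ and $D=D_+\cup D_-$. Optimality against adding or deleting one predictor gives
$$|a_j\cdot u_S|\le\sqrt{2\eta}\,|a_j|\quad(j\notin S),\qquad x_j^2\operatorname{dist}(a_j,\operatorname{span}A_{S\setminus j})^2\ge2\eta\quad(j\in S),\tag{6}$$
and likewise for $S'$.

**Lemma 5.** *There is a set $Z=Z(A)\subset\mathbb R^M$ with $\operatorname{dist}(y,Z)>1$ w.o.p., and a constant $c_0\in(0,1]$, such that $|J|^2\ge c_0|D|$ whenever $S$ is regular and $y\notin Z$.*

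*Proof.* Let $Z$ consist of those $y$ for which $|A_T^{\mathsf T}u_S|\le c_1\sqrt M$ for some regular $S$ and some $T\subset S^c$ of size $k_0$. By (4), the singular values of $A_T^{\mathsf T}(1-P_S)$ lie in $[c,2]$. A volume bound gives
$$\mathbb P(\operatorname{dist}(y,Z)\le1\mid A)\le4^N(Cc_1)^{k_0},$$
which is exponentially small for small $c_1$.

If $|D_+|\ge k_0$, take $T\subset D_+$ of size $k_0$. Since $A_T^{\mathsf T}u_S=A_T^{\mathsf T}J$, we get $|J|^2\ge cM\ge c'|D|$.

Otherwise, use $(1-P_S)J=(1-P_S)A_{D_+}x'_{D_+}$. By (4) and (6),
$$|J|^2\ge c|x'_{D_+}|^2\ge c'|D_+|,\qquad|J\cdot u_S|=|x'_{D_+}\cdot A_{D_+}^{\mathsf T}u_S|\le C|J|^2.$$
The equality $H_S=H_{S'}$ reads $2\eta(|D_-|-|D_+|)=|J|^2-2J\cdot u_S$. Hence $|D_-|\le C|J|^2$ as well. ∎

Call a point of $F_{SS'}$ *ordinary* if it lies outside $Z$ and both models are regular. Apply Lemma 1 with
$$\psi_S=\max\{\mathbf 1(S\text{ is not regular}),\,(1-\operatorname{dist}(y,Z))_+\}.$$
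This gives
$$\big\langle|J|\,\mathbf 1(\text{not ordinary})\big\rangle=O(M^{-K})\quad\text{for every }K.\tag{7}$$

**Lemma 6.** *Let $S,S'$ both be regular, with $|D|\le k$ and $\sqrt M\le k\le k_0$. Then at least half of the indices $j\in D$ satisfy*
$$(a_j\cdot J)^2\ge2\eta\max(\kappa_S,\kappa_{S'})-C\rho_k.\tag{8}$$

*Proof.* Put $W=S\cap S'$ and $G=A_D^{\mathsf T}(1-P_W)A_D$. Write $1-P_W=(1-P_S)+(P_S-P_W)$. By (4), the $D_+$ block of $G$ is within $C\rho_k$ of $\kappa_SI$. The off-diagonal block equals $A_{D_-}^{\mathsf T}(P_S-P_W)A_{D_+}$ and has norm at most $C\rho_k$. Regularity of $S'$ controls the $D_-$ block. Since $|\kappa_S-\kappa_{S'}|\le\rho_k$ and $\varepsilon_0$ is small,
$$\|G-\kappa_SI\|\le C\rho_k\le\kappa_0/2.$$

The jump is orthogonal to the columns of $A_W$. Therefore $J=(1-P_W)A_D\Delta$, where $\Delta=(x'-x)_D$. It follows that $A_D^{\mathsf T}J=G\Delta$ and $|J|^2=\Delta^{\mathsf T}G\Delta$. By (2), $|\Delta|^2\le C|D|$, and so
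$$\sum_{j\in D}(a_j\cdot J-\kappa_S\Delta_j)^2\le C\rho_k^2|D|.$$
Also, (6) gives $\Delta_j^2G_{jj}\ge2\eta$ for every $j\in D$. Markov's inequality now shows that $|a_j\cdot J|\ge\sqrt{2\eta\kappa_S}-C\rho_k$ for at least half of $D$. ∎

### 4.5. Proof of Theorem 1

Since $\langle|J|\rangle\le CM$, we may assume that $\varepsilon$ is below a small constant. Put $k=\lceil\varepsilon M/c_0\rceil$ and $h=\rho_k$. Then
$$M^{-1/8}\le h\le C\sqrt{\varepsilon\log(1/\varepsilon)}.$$

By (7), we need only consider ordinary points with $|J|^2\le\varepsilon M$. At these points $|D|\le k$, by Lemma 5. Call $j\in D$ *marginal* at such a point if it satisfies (8), and put $e_j=a_j/|a_j|$. A marginal $j$ has $|e_j\cdot J|\ge c$. By (2) and Lemma 6,
$$|J|^2\le4\eta|D|\le C\sum_{j\text{ marginal}}|e_j\cdot J|.$$
Dividing by $|J|$, we obtain
$$M\nu_M(\varepsilon)\le C\sum_j\big\langle\mathbf 1(j\text{ marginal})\,|e_j\cdot n|\big\rangle+1.\tag{9}$$

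Fix $j$ and consider the lines $y(t)=\mu+w_\perp+te_j$, where $w_\perp$ is the part of $w$ orthogonal to $e_j$. The factor $|e_j\cdot n|$ is the Jacobian of projection along these lines. Hence the $j$th term of (9) equals $\mathbb E\sum_{t_*}\varphi(t_*)$, where the sum runs over crossings at which $j$ is marginal.

The best objective value among models containing $j$ is constant along the line. Call it $V_j$. At a marginal crossing $t_*$, let $S$ be the model that omits $j$. Then $H_S=V=V_j$ there, and $r=e_j\cdot u_S$ satisfies $|r|=|e_j\cdot J|\ge c$. Suppose that $r>0$. The other case is symmetric, with the interval below placed to the right of $t_*$.

For almost every $t\in(t_*-h,t_*)$, the following hold.

1. We have $H_S(y(t))\le V_j-r(t_*-t)+(t_*-t)^2/2<V_j$. Thus $j$ is not selected anywhere in the interval, and the interval contains no other crossing at which $j$ changes.
2. The function $V(y(t))-t^2/2$ is concave, so $e_j\cdot\hat u(y(t))\ge r-h$.
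3. By (6), $|e_j\cdot\hat u|\le\sqrt{2\eta}$ on the interval. Hence $H_S(y(t))-V(y(t))\le V_j-V(y(t))\le\sqrt{2\eta}\,h\le1$.

By the third statement, either the event of Lemma 3 with $K=1$ occurs at $y(t)$, or $\hat\kappa\le\kappa_S+h$. In the latter case, (8) and the first two statements show that $j$ is $Ch$-soft. Let $\Omega_j$ be the event that $j$ is $Ch$-soft or the event of Lemma 3 occurs.

Each $t$ belongs to at most two of these intervals. If $|t_*|\le1/h$, then $\varphi(t_*)\le C\varphi(t)$ throughout the interval attached to $t_*$. There are at most $C/h$ marginal crossings per unit length, so those with $|t_*|>1/h$ contribute at most $Ch$. The $j$th term of (9) is therefore at most $Ch^{-1}\mathbb P(\Omega_j)+Ch$.

Summing over $j$ and applying Lemmas 3 and 4 gives
$$\nu_M(\varepsilon)\le\frac Ch\Big(h^2\log\frac1h+\frac1{h^2\sqrt M}\Big)+Ch\le Ch\log\frac1h.$$
This proves Theorem 1. ∎

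If $r_M=o(\sqrt M)$, splitting the faces at $|J|^2=\varepsilon M$ and then letting $\varepsilon\to0$ yields
$$\big\langle\min(|J|,r_M)\big\rangle=o(M).\tag{10}$$

## 5. Application to the influence of one observation

### 5.1. The objective along a random line

Let $a\sim\gamma=\mathcal N(0,I_M/M)$ be independent of $(A,y)$, and put $f(t)=V(y+ta)$. Then $f'(t)=a\cdot\hat u(y+ta)$ and, as a measure,
$$f''(dt)=a^{\mathsf T}(1-P_{\hat S(y+ta)})a\,dt-\Lambda(dt),$$
where $\Lambda$ puts mass $|a\cdot J|$ at each crossing of a face. We record three facts that need only (A1).

*Shifts.* By Hölder's inequality and the Gaussian likelihood ratio, any event $\mathcal E$ satisfies
$$\mathbb P\big((A,y+ta,a)\in\mathcal E\big)\le C_L\,\mathbb P\big((A,y,a)\in\mathcal E\big)^{7/8},\qquad|t|\le L.\tag{11}$$

*Crossings.* Let $\Gamma_R=\{|a|\le2,\ |a\cdot w|\le R\}$. On this event, $\varphi(w)\le C_{L,R}\,\varphi(w+ta)$ for $|t|\le L$. For an interval $I\subset[-L,L]$ and a function $g\ge0$ on the faces, possibly depending on $a$, the area formula gives
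$$\mathbb E\Big[\mathbf 1_{\Gamma_R}\sum_{\text{crossings }t\in I}g\Big]\le C_{L,R}\,|I|\;\mathbb E_a\big\langle g\,|a\cdot n|\big\rangle.\tag{12}$$
If $g$ does not depend on $a$, the last expectation is at most $M^{-1/2}\langle g\rangle$.

*Curvature.* For fixed $L$,
$$\sup_{|t|\le L}\mathbb E\Big[\big|a^{\mathsf T}(1-P_{\hat S(y+ta)})a-\hat\kappa(y)\big|+\big|\hat\kappa(y+ta)-\hat\kappa(y)\big|\Big]\to0.\tag{13}$$
Indeed, by independence, $a^{\mathsf T}(1-P_{\hat S})a-\hat\kappa\to0$ in probability and $a\cdot\hat u$ is tight. By (11), both statements hold at $y+ta$, uniformly in $|t|\le L$. The model $S=\hat S(y+ta)$ satisfies
$$H_S(y)-V(y)\le|t|\big(|f'(0)|+|f'(t)|\big)+t^2|a|^2,$$
and the right side is tight. Lemma 3 and uniform integrability now give (13).

### 5.2. Instability at every amplitude

**Proposition 7.** *Under (A1) and (A2), for fixed $s\ne0$ and $r_M=o(\sqrt M)$,*
$$\mathbb P\big(|\hat u(y+sa)-\hat u(y)|\le r_M\big)\to0.$$

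*Proof.* Call this event $\mathcal E(s,r_M)$. Suppose that its probability is at least $p>0$ along a subsequence, to which we restrict. We may assume $s>0$ and $r=r_M\to\infty$. The auxiliary models below satisfy our assumptions with a larger constant $B$.

**Step 1: increasing the amplitude.** Let $a',a''$ be independent copies of $a$. By Jensen's inequality, with probability at least $p^2$,
$$|\hat u(y+sa')-\hat u(y+sa'')|\le2r.$$
These two data vectors are $\tilde y\mp sa/\sqrt2$, where $\tilde y=y+s(a'+a'')/2$ and $a=(a''-a')/\sqrt2$. Here $a$ is independent of $(A,\tilde y)$, whose law is within $o(1)$ of that of $(A,y)$ in total variation. By (11), the probability of $\mathcal E(\sqrt2s,2r)$ is bounded away from zero.

After finitely many repetitions, and after renaming $p$ and $r$, we may assume that $s=2L$ with $L\ge\sqrt{2B/\kappa_0}+2$.

**Step 2: a stable segment has negligible kinks.** Fix $(A,y)$ and $S=\hat S(y)$. Define
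$$v(y')=\hat y(y')-P_Sy',\qquad\chi(v)=\big(1-|v|/(4r)\big)_+,\qquad\Psi(v)=\chi(v)\,v.$$
The map $\Psi$ is 1-Lipschitz and bounded by $r$. Its Jacobian is $\chi I$ plus a matrix of rank at most one and norm at most one. Inside the cells, the divergence of $\Psi\circ v$ is therefore at most $\big||\hat S(y')|-|S|\big|+1$. Across a face, $\Psi\circ v$ jumps by at most $\min(|J|,2r)$.

Gaussian integration by parts in $a$ expresses $\mathbb E[a\cdot\Psi(v(y+sa))]$ as $s/M$ times the sum of these cell and face contributions. After averaging the bound over $y$, the faces are weighted by the Gaussian density with mean $\mu$ and variance $1+s^2/M$. Thus (10) applies after rescaling. Together with (13), it gives
$$\mathbb E\big[a\cdot\Psi(v(y+sa))\big]\le o(1).$$

On the other hand, by (13),
$$a\cdot v(y+sa)=f'(0)+s\,a^{\mathsf T}(1-P_S)a-f'(s)=\Lambda((0,s))+o_{L^1}(1).$$
On $\mathcal E(s,r)\cap\{|a|\le2\}$ we have $\chi\ge1/2$. Hence the expectation of $\Lambda((0,s))$ on this event tends to zero. By (11), there is $p_1>0$ such that, for every $\zeta>0$,
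$$\liminf_M\mathbb P\big(\Lambda((-L,L))\le\zeta\big)\ge2p_1.\tag{14}$$

**Step 3: placing the minimum of $f$ on the segment.** Put $\tilde f(t)=f(t)-t^2(|a|^2-1)/2$. This is concave in $a$, because $|y|^2/2-V(y)$ is convex. Also, $\tilde f-f=o_P(1)$ uniformly on $|t|\le\log M$. For a small fixed $h>0$, define
$$\mathcal B_h=\{a:\tilde f(L)+\tilde f(-L)-2f(0)\ge\hat\kappa L^2-h\},$$
$$\mathcal K_h=\{a:\tilde f(t)\ge f(0)-h\ \text{ for all }|t|\le\log M\}.$$
Given $(A,y)$, both sets are closed, convex and symmetric. By (13),
$$f(L)+f(-L)-2f(0)=\hat\kappa L^2-\int(L-|t|)_+\,\Lambda(dt)+o_P(1).\tag{15}$$
It follows from (14) that $\gamma(\mathcal B_{h/4})\ge p_1$ with probability at least $p_1-o(1)$.

Now append one independent observation, and mark the enlarged problem by $+$. Rescaling its columns, which does not affect $V^+$, puts it in the form of Section 3. Let $\xi$ be the new response minus its prediction from $\hat x$. Given $(A,y)$, it is centred Gaussian with variance $1+|\hat x-x^0|^2/M$. By Lemma 2, this variance is bounded w.o.p. Hence the event
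$$\mathcal G=\{\gamma(\mathcal B_{h/4})\ge p_1,\ \xi^2\le h/2\}$$
has probability at least $cp_1\sqrt h-o(1)$.

At any data vector, $V^+$ is at least the value of $V$ at its first $M$ coordinates. Also, $H^+_{\hat S}(y^+)\le V(y)+\xi^2/2$. This has two consequences on $\mathcal G$, outside an event of probability $o(1)$.

- The model $\hat S$ is within $h/4$ of optimal in the enlarged problem, so $\hat\kappa^+-\hat\kappa$ is negligible by Lemma 3. The second difference defining $\mathcal B$ decreases by at most $h/2+o_P(1)$. The first $M$ coordinates of $\gamma^+$ are within $o(1)$ of $\gamma$ in total variation. Therefore $\gamma^+(\mathcal B_h^+)\ge p_1/2$.
- If $e$ is the new coordinate vector, then $V^+(y^++te)\ge V^+(y^+)-h/4$ for every real $t$.

Since $m_y=0$, the law of $(A^+,y^+)$ is invariant under rotations of $\mathbb R^{M+1}$. The quantity $\gamma^+(\mathcal B_h^+)$ is unchanged by these rotations. We may therefore replace $e$ by an independent uniform direction, which gives
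$$\mathbb E\big[\mathbf 1\{\gamma^+(\mathcal B_h^+)\ge p_1/2\}\,\gamma^+(\mathcal K_h^+)\big]\ge cp_1\sqrt h-o(1).$$

The Gaussian correlation inequality [17] states that $\gamma(\mathcal B\cap\mathcal K)\ge\gamma(\mathcal B)\gamma(\mathcal K)$ for a centred Gaussian measure and closed, convex, symmetric sets. From now on we work in the enlarged problem and omit the $+$. We have shown that
$$\mathbb P(a\in\mathcal B_h\cap\mathcal K_h)\ge cp_1^2\sqrt h-o(1).\tag{16}$$
The minimum in the direction $e$ is attained at $t=-\xi$, which is tight. By rotation invariance, $f$ attains its minimum in $[-\log M,\log M]$ with probability tending to one.

**Step 4: producing too many soft predictors.** Consider the event in (16), discarding events of probability $o(1)$. By (15), $\Lambda([1-L,L-1])\le2h$. With $z(t)=f'(0)+\hat\kappa t$, we thus have
$$|f'(t)-z(t)|\le3h\quad(|t|\le L-1),\qquad\min f\ge f(0)-2h.$$
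Evaluating $f$ at $\pm\sqrt h$ shows that $|f'(0)|\le6\sqrt h$. Integrating $f'$ gives
$$f(t)-\min f\le\frac{z(t)^2}{2\hat\kappa}+4Lh.$$

For small $h$, the points $t\in[0,L-1]$ with $z(t)^2/(2\hat\kappa)\in[\eta-6Lh,\eta-5Lh]$ form an interval of length at least $ch$. On this interval,
$$f(t)<\min f+\eta,\qquad f'(t)^2\ge2\eta\hat\kappa-C_Lh.$$

Regard $a$ as an additional predictor. For the response $y+ta$, the best model containing $a$ has objective value $\min f+\eta$. The first inequality therefore says that $a$ is not selected. By the second inequality and (13), $a$ is $C_Lh$-soft, except for a set of $t$ of measure $o_P(1)$.

For the unshifted response $y$, the predictor $a$ is exchangeable with at least $cM$ others, by (A2). Lemma 4 shows that it is $C_Lh$-soft with probability at most $C_Lh^2\log(1/h)$. Integrating (11) over $t\in[0,L]$ gives
$$ch\,\mathbb P(a\in\mathcal B_h\cap\mathcal K_h)\le C_L\big(h^2\log(1/h)\big)^{7/8}+o(1).$$
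Combining this with (16) and letting $M\to\infty$, we obtain $p_1^2\le C_Lh^{1/4}\log^{7/8}(1/h)$. This is false for small $h$. ∎

### 5.3. Proof of Theorem 2

By rotation invariance, adding $s$ to the first response is equivalent in law to adding $sa/|a|$. With probability tending to one, $s/|a|$ lies in $I=[s-M^{-1/4},s+M^{-1/4}]$. By (12) with $g=|J|$, the variation of $\hat u(y+ta)$ on $I$ is $o_P(\sqrt M)$. Proposition 7 and (2) give the first assertion.

For deletion, suppose that $|\hat S\triangle\hat S'|\le m_M$ with probability at least $p>0$ along a subsequence. Replace $w_1$ by an independent copy $w_1'$, which does not affect $\hat S'$. By Jensen's inequality, the models selected with $w_1$ and $w_1'$ are within $2m_M$ of each other with probability at least $p^2$.

The law of $(w_1,w_1'-w_1)$ does not depend on $M$, and it is absolutely continuous with respect to the law of two independent standard Gaussians. Under the latter law, the probability of this event tends to zero, by the first assertion and dominated convergence. This is a contradiction. ∎

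### 5.4. Proof of Theorem 3

Suppose that the series has a finite sum $\Sigma$. Consider the segment $y+ta$, $0\le t\le s\le1/2$, on the event $\Gamma_2$. This event has probability greater than $0.9$.

For an integer $K$, (12) bounds the expected number of crossings with $|J|^2>2^{-K}M$ by
$$Cs\Big(1+\sum_{k<K}2^{k/2}\nu_M(2^{-k})\Big)\le Cs(1+\Sigma)+o(1).$$
Fix $s$, independently of $K$, so that $Cs(1+\Sigma)\le1/4$.

W.o.p. the segment starts in the cell of a regular model and avoids $Z$. At the first crossing that is not ordinary, the model being left is then regular, so $|J|^2\ge c_0$ by Lemma 5. By (7) and (12), such a crossing occurs with probability $o(1)$.

At an ordinary crossing with $|J|^2\le2^{-K}M$, Lemma 5 gives $|D|\le C2^{-K/2}\sqrt M\,|J|$. By (12), the sum of $|D|$ over these crossings has expectation at most $C2^{-K/2}M$. Markov's inequality now shows that, with probability at least $0.4-o(1)$,
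$$|\hat S(y+sa)\triangle\hat S(y)|\le4C2^{-K/2}M.$$
Letting $K$ grow sufficiently slowly with $M$ and using (2) contradicts Proposition 7. The series therefore diverges.

If $\nu_M(\varepsilon)\to0$ along some subsequence, the series for that subsequence would have only finitely many non-zero terms. This proves the remaining assertions. ∎

## 6. Numerical calculation of GDF by data perturbation

A common numerical approach is to perturb the data and refit [2, 18]. With an independent $g\sim\mathcal N(0,I_M)$ and a step $\tau>0$, its simplest form is
$$\widehat{\mathrm{df}}_\tau=\frac{g\cdot\big(\hat y(y+\tau g)-\hat y(y)\big)}{\tau M}.$$
Theorem 1 shows that a small step misses all of the search degrees of freedom, although the estimator is asymptotically unbiased.

**Corollary 8.** *Under (A1), if $\tau\sqrt M\to0$, then*
$$\mathbb E\,\widehat{\mathrm{df}}_\tau-\mathrm{df}\to0,\qquad\widehat{\mathrm{df}}_\tau-|\hat S|/M\to0\quad\text{in probability}.$$

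*Proof.* Put $w'=w+\tau g$. Conditioning on $w'$ gives
$$\mathbb E\,\widehat{\mathrm{df}}_\tau=\frac{\mathbb E[w'\cdot\hat y(\mu+w')]}{(1+\tau^2)M}.$$
The laws of $w'$ and $w$ are within $o(1)$ in total variation, and the normalized integrands have bounded second moments. This proves the first limit.

For the second, put $a=g/\sqrt M$ and $s=\tau\sqrt M$. By (13),
$$\widehat{\mathrm{df}}_\tau=|\hat S|/M+\Lambda((0,s))/s+o_P(1).$$
On $\Gamma_R$, (12) shows that a jump with $|J|^2>\varepsilon M$ occurs with probability at most $C_Rs/\sqrt\varepsilon$, which tends to zero. Again by (12), the other jumps contribute at most $C_R\nu_M(\varepsilon)$ to the expectation of $\Lambda((0,s))/s$. Let $M\to\infty$, then $\varepsilon\to0$, and then $R\to\infty$. ∎

Under (A2), the omitted term $\mathrm{df}-\delta$ is bounded away from zero, by Theorem 3.

## 7. Summary and conclusion

We have decomposed the GDF of $\ell_0$ regularization according to the size of the jumps of the fit, for i.i.d. Gaussian predictors.

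- Under (A1), jumps of relative squared size at most $\varepsilon$ contribute at most $\sqrt\varepsilon$, up to a logarithmic factor. Single-predictor jumps, which give the whole search term for orthogonal predictors, give none of it in the limit.
- Under (A1) and (A2), the search term is positive, avalanches contribute on infinitely many scales, and the exponent $1/2$ is optimal. It agrees with the exponent predicted for the SK model in [10].
- Under the same assumptions, the probability that one observation changes only $o(M)$ predictors tends to zero.

These results concern the origin of the term evaluated in [1]. They do not give its value or measure the numerical error of the RS approximation. The lower bound in Theorem 3 is summed over scales, and we have not proved a matching bound at each fixed scale. The correct logarithmic factor and the extension to correlated predictors also remain open.
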